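\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\BCT}{\mathrm{BCT}}
\newcommand{\FCT}{\mathrm{FCT}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\SRPT}{\mathrm{SRPT}}
\newcommand{\PSJF}{\mathrm{PSJF}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Batch completion times under size-based scheduling and
processor sharing: exact formulas and comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roberts and Rossi derived the mean batch completion time (BCT) of the
M$^X$/G/1 queue under preemptive shortest job first (PSJF), for independent
flow sizes without atoms, and compared it by simulation with shortest
remaining processing time (SRPT) and processor sharing (PS). We give explicit
means for all three disciplines, for any joint law of batch width and flow
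sizes satisfying a moment condition. We then prove that, with at most
$n\ge2$ flows per batch, the mean BCT of SRPT is at most $n/2$ times that of
PS, and that this constant is best possible. For independent flow sizes
without atoms we find the limiting ratio in heavy traffic. At fixed load, with
constant or geometric widths of sufficiently large mean, PS is the better
discipline for Weibull sizes of shape at least 1 and for hyperexponential
sizes, while SRPT is better for lognormal, Pareto and all other Weibull sizes.
\end{abstract}

\section{Introduction}

A datacenter request often triggers many simultaneous flows and is answered
only when the last one ends. A scheduler should then be judged by the batch
completion time (BCT). The optimality of shortest remaining processing time
(SRPT) scheduling \cite{Schrage} concerns the flow completion time (FCT), and
does not tell us whether SRPT gives a lower BCT than per-flow fairness,
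modelled by processor sharing (PS).

Roberts and Rossi \cite{RR} studied this question for a link with Poisson
batch arrivals. Their Theorem 1 gives $\E[\FCT]$ and $\E[\BCT]$ under
preemptive shortest job first (PSJF), a proxy for SRPT, when flow sizes are
i.i.d., independent of the number of flows and without atoms. The comparison
with PS was left to simulation, since the BCT under PS had been obtained only
for geometric batches of exponential flows \cite{Guillemin}. The simulations
favored SRPT for highly variable flow sizes and PS for weakly variable ones.

We extend that theorem to all three disciplines, allowing atoms and arbitrary
dependence within a batch. Apart from stability we need only two finite
moments, stated in Sec.~\ref{sec:model}. The main new formula is the one for
PS. For i.i.d.\ sizes it yields an explicit solution, for every size
distribution of finite mean, of the 1971 integral equation of Kleinrock, Muntz
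and Rodemich \cite{KMR}.

We also prove three comparisons of mean BCT. First, with at most $n\ge2$ flows
per batch, the worst ratio of SRPT to PS is exactly $n/2$. The other two
concern i.i.d.\ sizes without atoms. In heavy traffic the ratio has a simple
limit, which is zero unless sizes are bounded. At fixed load and for wide
batches (of constant or geometric width, for instance), PS wins under a
Cram\'er condition, while SRPT wins for a class of subexponential
distributions. In this regime the ranking is decided by the tail of the size
distribution and cannot be inferred from its variance.

Sec.~\ref{sec:model} defines the traffic model. Sec.~\ref{sec:exact} gives the
exact formulas and Sec.~\ref{sec:compare} the comparisons. Proofs are in the
appendix.

\section{Traffic model}
\label{sec:model}

\subsection{General batches}

A link of unit capacity receives i.i.d.\ batches at the points of a Poisson
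process of rate $\lambda$. A batch is a random list of flow sizes
$0<X_1\le\dots\le X_B$. In the terminology of \cite{RR}, it has \emph{width}
$B\ge1$, \emph{length} $L=X_B$ and \emph{size} $S=\sum_jX_j$. We assume
\[
\rho=\lambda\E[S]<1,\qquad \E[B]<\infty,\qquad \E[BS]<\infty,
\]
and consider the stationary queue. All three disciplines act on individual
flows. PSJF and SRPT break ties by order of arrival and, within a batch, by
index.

Let $S_x$ and $S_{x-}$ be the total size of the flows of a batch that have
size $\le x$ and $<x$, respectively. Put $\rho(x)=\lambda\E[S_x]$ and
$\rho(x-)=\lambda\E[S_{x-}]$. The \emph{profile} of a batch is the function
$N(u)=\#\{j:X_j>u\}$ for $u\ge0$, with $N(u)=0$ for $u<0$. Its integral is
$S$. Define
\[
R(v)=\lambda\,\E\int N(u)N(u+v)\,du\ \le\ \lambda\E[BS],\qquad v\in\mathbb R .
\]

Let $X_e$ have density $\E[N(u)]/\E[S]$. Let $H$ be the sum of $J$ independent
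copies of $X_e$, where $J$ is independent of them and
$\Pr[J=j]=(1-\rho)\rho^j$ for $j\ge0$. By the Pollaczek--Khinchin formula, $H$
is the workload the link would have if the same flows arrived singly as a
Poisson process. The independent sum $H_+=H+X_e$ has the law of $H$ given
$H>0$. Primes on these variables denote independent copies, and all are
independent of the batches.

\subsection{Independent flow sizes}

In the \emph{i.i.d.\ model}, the sizes before sorting are independent copies
of a variable $X$, independent of $B$. We write $F$ for the distribution
function of $X$, $m$ for its mean and $x^*\le\infty$ for the upper end of its
support. The moment assumptions become $m<\infty$ and $\E[B^2]<\infty$. Put
\[
m_i(x)=\E[X^i1_{X\le x}],\qquad \beta=\E[B],\qquad
b=\frac{\E[B(B-1)]}{\beta},\qquad w=\frac{\rho\,b\,m}{2}.
\]

\section{Completion times}
\label{sec:exact}

Let $T_i$ be the completion time of the $i$th flow of an arriving batch,
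measured from its arrival. Under each discipline $T_1\le\dots\le T_B$, so
\[
\E[\BCT]=\E[T_B],\qquad \E[\FCT]=\E\Big[\sum_{i\le B}T_i\Big]\Big/\E[B].
\]

\subsection{PSJF, SRPT and PS}

\begin{theorem}
\label{th:mean}
Consider general batches. Given that the arriving batch has flow sizes
$x_1\le\dots\le x_n$, put $x=x_i$ and $y_i=x_1+\dots+x_i$, with $y_0=0$. The
conditional mean of $T_i$ is
\begin{align}
\PSJF:\quad&
\frac{\lambda\E[S_x^2]}{2(1-\rho(x))(1-\rho(x-))}+\frac{y_i}{1-\rho(x-)},
\label{eq:psjf}\\
\SRPT:\quad&
\frac{\lambda\E[S_x^2]+\lambda x^2\E[N(x)]}{2(1-\rho(x))(1-\rho(x-))}
+\frac{y_{i-1}}{1-\rho(x-)}+\int_0^x\frac{du}{1-\rho(u)},
\label{eq:srpt}\\
\PS:\quad&
\frac{1}{(1-\rho)^2}\int_0^x\E[R(v+H-H')]\,dv
+\frac{1}{1-\rho}\sum_{j=1}^n\E[\min(x_j,(x-H)^+)].
\label{eq:ps}
\end{align}
\end{theorem}

Theorem 1 of \cite{RR} is recovered by averaging (\ref{eq:psjf}) in the
i.i.d.\ model without atoms. Formulas (\ref{eq:psjf}) and (\ref{eq:srpt}) use
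the classical busy period method \cite{SM}, applied to batches in
\cite{Gebrehiwot,RR}. They can also be reached by viewing a batch as one job
in the rank-based framework of \cite{SOAP}.

For PS we use the representation of the queue as a branching process, due to
Yashkov \cite{Yashkov} and, with batches, to Grishechkin \cite{Grishechkin}.
The difficulty lies in the flows found on arrival, whose stationary law has no
product form in general. We express their effect as the autocorrelation of a
single busy period. This is then computed in the same way as the covariance of
a Hawkes process \cite{Hawkes}.

\subsection{The i.i.d.\ model}

With independent sizes, the effect of the width separates from that of $F$.

\begin{corollary}
\label{cor:iid}
In the i.i.d.\ model, the mean FCT under PS of a flow of size $x$ is
\begin{equation}
\frac{x}{1-\rho}+\frac{b\,m}{2\rho(1-\rho)^2}\Pr[0<|H-H'|\le x].
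\label{eq:kmr}
\end{equation}
If moreover $F$ has no atoms then, for each discipline $\pi$,
\begin{equation}
\E[\BCT^\pi\mid B,\,L=x]=t_\pi(x)+w\,a_\pi(x)+(B-1)\,c_\pi(x),
\label{eq:split}
\end{equation}
where
\begin{gather*}
t_\PSJF(x)=\frac{\rho\,m_2(x)}{2m(1-\rho(x))^2}+\frac{x}{1-\rho(x)},\qquad
t_\SRPT(x)=\frac{\rho\,\E[\min(X,x)^2]}{2m(1-\rho(x))^2}
+\int_0^x\frac{du}{1-\rho(u)},\\
a_\PSJF(x)=a_\SRPT(x)=\frac{m_1(x)^2}{m^2(1-\rho(x))^2},\qquad
c_\PSJF(x)=c_\SRPT(x)=\frac{\E[X\mid X\le x]}{1-\rho(x)},\\
t_\PS(x)=\frac{x}{1-\rho},\qquad
a_\PS(x)=\frac{\Pr[|H_+-H_+'|\le x]}{(1-\rho)^2},\\
c_\PS(x)=\frac{\E[\min(X,(x-H)^+)\mid X\le x]}{1-\rho}.
\end{gather*}
In this case we also have, whatever the width distribution,
\begin{equation}
0\le\E[\BCT^\PSJF]-\E[\BCT^\SRPT]\le\frac{\rho\,\E[X^2]}{m(1-\rho)^2}.
\label{eq:close}
\end{equation}
\end{corollary}

The function (\ref{eq:kmr}) is the unknown of the integral equation in
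\cite{KMR}. The explicit solutions we know of are for distributions with a
rational Laplace transform \cite{KMR,Bansal,Osipova}. For general $F$,
Avrachenkov \emph{et al.}\ \cite{AAB} proved uniqueness, bounds and
asymptotics. Inequality (\ref{eq:close}) explains why PSJF and SRPT are so
close in \cite{RR}: their gap has a bound that does not grow with the width.

\begin{corollary}
\label{cor:exp}
In the i.i.d.\ model with exponential sizes of mean 1,
\[
\E[\BCT^\PS\mid B=n]=
\left(\frac{n+1}{1-\rho}+\frac{\rho\,(2+b)}{2(1-\rho)^2}\right)
\left(1-\prod_{j=1}^n\frac{j}{j+1-\rho}\right).
\]
\end{corollary}

This holds for any width distribution with $\E[B^2]<\infty$. For geometric
widths, Guillemin \emph{et al.}\ \cite{Guillemin} expressed the mean through
Appell functions and integrals of an implicitly defined function.

\subsection{Distributions}

The same arguments characterize the law of $T_i$, and so of the BCT. For $s>0$
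let $\eta_x$ be the positive root of
$\eta=s+\lambda(1-\E[e^{-\eta S_{x-}}])$, and put
\[
\psi_{x,\nu}(z)=\frac{(1-\rho(x)-\nu x)z+\nu(1-e^{-zx})}
{z-\lambda(1-\E[e^{-zS_x}])}.
\]
We write $*$ for convolution on $[0,\infty)$.

\begin{theorem}
\label{th:lst}
In the setting of Theorem \ref{th:mean}, let $N_0$ be the profile of the
arriving batch. The conditional mean of $e^{-sT_i}$ is
\begin{align*}
\PSJF:\quad&\psi_{x,0}(\eta_x)\,e^{-\eta_xy_i},\\
\SRPT:\quad&\psi_{x,\lambda\E[N(x)]}(\eta_x)\,
\exp\Big(-\eta_xy_{i-1}-\int_0^x\eta_u\,du\Big),\\
\PS:\quad&(1-\rho)\Big(1+\int_0^\infty g(y)\,dy\Big)e^{-(N_0*h)(x)},
\end{align*}
where $h$ and $g$ are the unique bounded nonnegative solutions on $[0,\infty)$
of
\[
h(y)=s1_{y\le x}+\lambda\big(1-\E[e^{-(N*h)(y)}]\big),\qquad
g(y)=\lambda\E\big[(N(y)+(N*g)(y))\,e^{-(N*h)(y)}\big].
\]
\end{theorem}

Unlike the mean (\ref{eq:ps}), the PS transform is implicit. Its equations are
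of the branching type introduced in \cite{Grishechkin} (see also
\cite{Lu21}), and each can be solved by iterating a contraction.

\section{Comparative performance}
\label{sec:compare}

\subsection{Bounded widths}

The first comparison holds on every sample path.

\begin{theorem}
\label{th:path}
For any fixed finite sequence of batches, indexed by $k$, offered to an
initially empty link,
\begin{equation}
\sum_k(\BCT_k^\SRPT-L_k)\le\sum_k\frac{B_k}{2}\,(\BCT_k^\PS-L_k).
\label{eq:path}
\end{equation}
Consequently, for general batches with $B\le n$, where $n\ge2$ is an integer,
\[
\E[\BCT^\SRPT]\le\frac n2\,\E[\BCT^\PS]
\]
at every load. The constant $n/2$ cannot be reduced, even in the i.i.d.\ model
with $B=n$.
\end{theorem}

Thus PS cannot have the lower mean BCT unless some batches contain three flows
or more, and three are enough. The proof passes through the fair sojourn
protocol of Friedman and Henderson \cite{FH}. It shows that the total time
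flows spend in excess of their sizes under SRPT is at most half that under PS.
For single flows, related sample path results are those of Brandt and Brandt
\cite{BB}, who link PS to first come first served, and Lu \cite{Lu10}, who
bounds the ratio of PS to the fair sojourn protocol in the opposite direction.

\subsection{Heavy traffic}

\begin{theorem}
\label{th:heavy}
In the i.i.d.\ model, fix the width distribution and an $F$ without atoms. For
$\pi=\PSJF$ or $\SRPT$,
\[
\lim_{\rho\uparrow1}\frac{\E[\BCT^\pi]}{\E[\BCT^\PS]}=
\begin{cases}
\dfrac{\E[B]\,\E[X^2]}{2x^*\,\E[L]}&\text{if }x^*<\infty,\\[2ex]
0&\text{if }x^*=\infty.
\end{cases}
\]
\end{theorem}

For bounded sizes, PS is therefore better near saturation if
$\E[B]\E[X^2]>2x^*\E[L]$, and worse if the inequality is reversed. The
distinction between bounded and unbounded sizes is known for SRPT with single
arrivals \cite{LWZ}. Heavy traffic limit theorems for batch arrival PS appear
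in \cite{Grishechkin}.

\subsection{Wide batches}

We now fix $F$ and $\rho$ and take a sequence of width distributions such
that, for some constant $C$,
\begin{equation}
\beta\to\infty,\qquad \E[B^2]\le C\beta^2,\qquad
\Pr[B\le j]\le Cj/\beta\quad\text{for all }j\ge1.
\label{eq:wide}
\end{equation}
Constant and geometric widths both qualify. The arrival rate is
$\lambda=\rho/(\beta m)$.

\begin{theorem}
\label{th:wide}
Consider the i.i.d.\ model with $F$ without atoms, under (\ref{eq:wide}). Let
$\pi=\PSJF$ or $\SRPT$.

\noindent (i) We have
\[
\frac{\E[\BCT^\pi]}{\E[S]}=\frac1{1-\rho}
+\frac{\rho\,\E[B^2]}{2\beta^2(1-\rho)^2}+o(1).
\]
The same holds for PS if $x^*=\infty$.

\noindent (ii) Suppose $1<\rho\E[e^{\theta X_e}]<\infty$ for some $\theta>0$,
and let $\gamma\in(0,\theta)$ solve $\rho\E[e^{\gamma X_e}]=1$. There is
$\kappa>0$ such that, for all large $\beta$,
\[
\E[\BCT^\PS]\le\E[\BCT^\pi]-\kappa\,\beta^{1-\gamma/\theta}.
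\]

\noindent (iii) Suppose $X_e$ is subexponential and $\E[X\mid X>x]=O(x)$ as
$x\to\infty$. There is $\kappa>0$ such that, for all large $\beta$,
\[
\E[\BCT^\pi]\le\E[\BCT^\PS]-\kappa\,\E[L].
\]
\end{theorem}

At every load, case (ii) includes bounded, gamma and hyperexponential sizes
and Weibull sizes of shape at least 1. Case (iii) includes lognormal sizes,
Pareto sizes of finite mean and Weibull sizes of shape below 1. Writing CV$^2$
for the squared coefficient of variation of $X$, we deduce the following for
sufficiently wide batches:
\begin{itemize}
\item within the Weibull family simulated in \cite{RR}, PS beats SRPT exactly
when CV$^2\le1$;
\item outside that family variance is no guide, since PS wins for
hyperexponential sizes of arbitrarily large CV$^2$ and loses for lognormal
sizes of arbitrarily small CV$^2$;
\item for unbounded sizes, the gaps between the per-flow disciplines are of
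smaller order than the gain from sharing the link equally between
\emph{batches}, which gives $\E[\BCT]/\E[S]=1/(1-\rho)$.
\end{itemize}
The width required depends on $F$ and $\rho$. By Theorem \ref{th:heavy}, the
ranking in (ii) is reversed for unbounded sizes if the width distribution is
fixed and the load tends to 1.

\section{Conclusion}

With Poisson arrivals and finite $\E[B]$ and $\E[BS]$, the mean BCT has an
explicit expression under PSJF, SRPT and PS, whatever the dependence within a
batch. With at most $n\ge2$ flows per batch, SRPT loses at most a factor $n/2$
to PS, and this is sharp. For i.i.d.\ sizes without atoms, the wide batch limit
confirms the ranking observed in \cite{RR} for Weibull sizes and attributes it
to the tail of the distribution.

These results concern one link whose arrivals do not depend on the scheduler.
They do not cover the burst models of \cite{RR}. Some size distributions also
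fall under neither (ii) nor (iii) of Theorem \ref{th:wide}. For these the
comparison has to be made from (\ref{eq:split}).

\section*{Appendix A: Exact formulas}

\noindent\emph{Proof of Theorems \ref{th:mean} and \ref{th:lst} for PSJF and
SRPT.}
Let $V$ be the unfinished work of the flows whose original size (PSJF) or
remaining size (SRPT) is at most $x$. It decreases at unit rate when positive
and jumps by $S_x$ at each batch arrival. Under SRPT it also jumps when the
remaining size of a larger flow reaches $x$. That flow is in service, so the
jump is from $0$ to $x$. These extra jumps have rate $\nu=\lambda\E[N(x)]$.
For PSJF set $\nu=0$.

Let $\psi(z)=\E[e^{-zV}]$ and $p=\Pr[V=0]$. Rate conservation for $e^{-zV}$,
with PASTA, gives
\[
z(\psi(z)-p)=\lambda\psi(z)(1-\E[e^{-zS_x}])+\nu(1-e^{-zx}).
\]
Dividing by $z$ and letting $z\to0$ yields $p=1-\rho(x)-\nu x$, so
$\psi=\psi_{x,\nu}$. Since $\E[S_x^2]\le x\E[BS]<\infty$, expansion at $0$
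gives
\[
\E[V]=\frac{\lambda\E[S_x^2]+\nu x^2}{2(1-\rho(x))}.
\]
By PASTA, the arriving batch sees this law.

Consider a busy period started by work $y$ and fed by the flows of size $<x$.
By the standard M/G/1 formulas, it has mean $y/(1-\rho(x-))$ and transform
$e^{-\eta_xy}$. Under PSJF, $T_i$ is such a period with $y=V+y_i$, which
proves both PSJF formulas.

Under SRPT, the time until flow $i$ is first served is such a period with
$y=V+y_{i-1}$. At its end no flow of higher priority is present. From then on,
batches arrive at rate $\lambda$ per unit of service given to flow $i$. One
that arrives when the remaining size is $u$ causes an independent
interruption, namely a busy period started by $S_{u-}$ and fed by flows of
size $<u$. The rest of $T_i$ is therefore independent of the first part. Its
transform is
\[
\exp\Big(-\int_0^x\big(s+\lambda(1-\E[e^{-\eta_uS_{u-}}])\big)du\Big)
=\exp\Big(-\int_0^x\eta_u\,du\Big)
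\]
and its mean is $\int_0^xdu/(1-\rho(u-))=\int_0^xdu/(1-\rho(u))$.
\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th:mean} for PS.}
\emph{Virtual time.} Introduce a clock that advances at rate $1/Q$ when
$Q\ge1$ flows are present. On this clock all remaining sizes decrease at unit
rate and batches arrive at rate $\lambda Q$. Elapsed real time is the integral
of $Q$. Until the link empties, the queue thus has the law of a branching
process in which each flow, while present, independently produces new batches
at rate $\lambda$.

Let $Z(v)$ count the flows present at virtual time $v$ in the family of one
batch born at $0$, with $Z(v)=0$ for $v<0$. This family is a busy period. If
the first batch has profile $N$, then
\begin{equation}
Z(v)=N(v)+\sum_jZ_j(v-\tau_j),
\label{eq:branch}
\end{equation}
where, given $N$, the $\tau_j$ form a Poisson process of intensity
$\lambda N(u)$ and the $Z_j$ are independent copies of $Z$. The family is
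finite because a batch has $\rho<1$ children on average.

Let $Z^{\rm new}$ count the family of the arriving batch, whose profile is
$N_0$. Let $Z^{\rm old}$ count the flows it finds and their descendants. The
two processes are independent and
\begin{equation}
T_i=\int_0^xZ^{\rm old}(v)\,dv+\int_0^xZ^{\rm new}(v)\,dv.
\label{eq:T}
\end{equation}
A regeneration cycle has mean length $1/(\lambda(1-\rho))$, and a busy period
spends real time $Z(a)\,da$ at virtual time $a$. PASTA, the renewal reward
theorem and the Markov property at virtual time $a$ therefore give, for every
nonnegative functional $\Psi$ of a path on $[0,\infty)$,
\begin{equation}
\E[\Psi(Z^{\rm old})]=(1-\rho)\Psi(0)
+\lambda(1-\rho)\,\E\int Z(a)\,\Psi(Z(a+\cdot))\,da.
\label{eq:cycle}
\end{equation}
In particular, for $v\ge0$,
\[
\E[Z^{\rm old}(v)]=\lambda(1-\rho)\Gamma(v),\qquad
\Gamma(v)=\E\int Z(a)Z(a+v)\,da .
\]

\emph{First moment.} Put $k(u)=\lambda\E[N(u)]$, which is $\rho$ times the
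density of $X_e$. Define the measures $U_r=\sum_{j=0}^rk^{*j}$, where $k^{*0}$
is the unit mass at $0$. They increase to a measure $U$, and $(1-\rho)U$ is
the law of $H$. Let $Z^{(r)}$ count generations $0,\dots,r$ only, with
$Z^{(-1)}=0$. Induction in (\ref{eq:branch}) gives
$\E[Z^{(r)}\mid N]=N*U_r$. Hence
\begin{equation}
\E[Z(v)\mid N]=(N*U)(v)=\frac{\E[N(v-H)\mid N]}{1-\rho}.
\label{eq:first}
\end{equation}
Take $N=N_0$ and integrate over $[0,x]$. Since
$\int_0^yN_0=\sum_j\min(x_j,y)$, this gives the second term of (\ref{eq:ps}).

\emph{Second moment.} The second moment formula for a sum over a marked
Poisson process, applied to (\ref{eq:branch}), gives
\begin{align*}
\E[Z^{(r)}(a)Z^{(r)}(a+v)\mid N]={}&(N*U_r)(a)\,(N*U_r)(a+v)\\
&+\lambda\int N(u)\,\E[Z^{(r-1)}(a-u)Z^{(r-1)}(a+v-u)]\,du.
\end{align*}
Integrate over $a$ and average over $N$; all terms are nonnegative. With
$\Gamma_r$ defined from $Z^{(r)}$ as $\Gamma$ is from $Z$, we obtain
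\[
\Gamma_r(v)=A_r(v)+\rho\,\Gamma_{r-1}(v),\qquad
A_r(v)=\E\int(N*U_r)(a)\,(N*U_r)(a+v)\,da.
\]
So $\Gamma_r=\sum_{j\le r}\rho^jA_{r-j}$. Monotone convergence yields
$\Gamma=A/(1-\rho)$, where $A=\lim A_r$. By (\ref{eq:first}),
\[
\E[Z^{\rm old}(v)]=\lambda A(v)
=\frac{\lambda\,\E\int N(a-H)N(a+v-H')\,da}{(1-\rho)^2}
=\frac{\E[R(v+H-H')]}{(1-\rho)^2}.
\]
Substitution in (\ref{eq:T}) gives the first term of (\ref{eq:ps}).
\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th:lst} for PS.}
Let $I(y)=\int_{y-x}^yZ(v)\,dv$ and, for $y\ge0$, define
\[
h(y)=s1_{y\le x}+\lambda(1-\E[e^{-sI(y)}]),\qquad
g(y)=\lambda\E[Z(y)e^{-sI(y)}].
\]
Then $0\le h\le s+\lambda$ and, by (\ref{eq:first}),
$0\le g\le\lambda\E[B]/(1-\rho)$. The exponential formula and the Mecke
formula for the Poisson process in (\ref{eq:branch}) give
\[
\E[e^{-sI(y)}\mid N]=e^{-(N*h)(y)},\qquad
\E[Z(y)e^{-sI(y)}\mid N]=(N(y)+(N*g)(y))\,e^{-(N*h)(y)}.
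\]
Averaging yields the two equations. Their right-hand sides are
$\rho$-Lipschitz in the supremum norm, the first in $h\ge0$ and the second in
$g$ for fixed $h$. This proves uniqueness.

The second integral in (\ref{eq:T}) has transform $e^{-(N_0*h)(x)}$. By
(\ref{eq:cycle}), the first has transform
\[
(1-\rho)\Big(1+\lambda\E\int Z(y-x)e^{-sI(y)}dy\Big).
\]
Almost surely $I$ is Lipschitz with compact support, and its derivative is
$Z(y)-Z(y-x)$ almost everywhere. Hence
$\int(Z(y)-Z(y-x))e^{-sI(y)}dy=0$, and the last display equals
$(1-\rho)(1+\int g)$. \hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{cor:iid}.}
Write $N$ as a sum of indicators, one per flow, and separate the diagonal
terms in $R$. This gives $R=R_1+2wf_e$, where
$R_1(v)=\lambda\beta\E[(X-|v|)^+]$ and $f_e$ is the density of $X_e-X_e'$.

Single flows arriving at rate $\lambda\beta$ have the same $H$ and have
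$R=R_1$. Their conditional mean FCT under PS is the classical $x/(1-\rho)$.
Comparing with (\ref{eq:ps}), the contribution of $R_1$ to the first term is
$\E[\min(x,H)]/(1-\rho)$. Also $\E[f_e(v+H-H')]$ is the symmetric density of
$H_+-H_+'$. The first term of (\ref{eq:ps}) is therefore
\begin{equation}
\frac{\E[\min(x,H)]}{1-\rho}+w\,a_\PS(x).
\label{eq:old}
\end{equation}
Adding the term $j=i$ of the sum in (\ref{eq:ps}) gives
$x/(1-\rho)+wa_\PS(x)$.

An arbitrary flow has on average $b$ companions, with sizes of law $F$
independent of its own. Each adds
$\E[\min(X,(x-H)^+)]/(1-\rho)=m\Pr[H_+\le x]/(1-\rho)$. Now (\ref{eq:kmr})
follows from
\[
\Pr[0<|H-H'|\le x]=2\rho(1-\rho)\Pr[H_+\le x]+\rho^2\Pr[|H_+-H_+'|\le x].
\]

Suppose $F$ has no atoms. Given $B$ and $L=x$, the other $B-1$ sizes are
independent with the law of $X$ given $X\le x$. This proves (\ref{eq:split})
for PS. For PSJF and SRPT, use in addition
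$\E[S_x^2]=\beta m_2(x)+\E[B(B-1)]m_1(x)^2$.

Let $\varphi(z)=\E[z^B]$. Then $L$ has law $\varphi'(F(x))\,dF(x)$, and
$d\rho(x)=(\rho/m)\,x\,dF(x)$. Integration by parts gives
\[
\frac{x}{1-\rho(x)}-\int_0^x\frac{du}{1-\rho(u)}
=\int_0^x\frac{u\,d\rho(u)}{(1-\rho(u))^2}.
\]
Hence
\[
\E[t_\PSJF(L)-t_\SRPT(L)]=\frac\rho m\int\frac{x^2}{(1-\rho(x))^2}
\Big(1-\varphi(F(x))-\tfrac12(1-F(x))\varphi'(F(x))\Big)dF(x).
\]
By convexity $1-\varphi(z)\ge(1-z)\varphi'(z)$, so the last factor lies in
$[0,1]$. This proves (\ref{eq:close}). \hfill$\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{cor:exp}.}
Put $\sigma=1-\rho$ and $p_n=\prod_{j\le n}j/(j+\sigma)$, with $p_0=1$. Here
$\Pr[H>y]=\rho e^{-\sigma y}$, and $|H_+-H_+'|$ is exponential of rate
$\sigma$. Given $B=n$, the profile stays at the levels $j=n,\dots,1$ for
independent exponential times of rate $j$. Thus $e^{-\sigma L}$ has mean
$p_n$, and (\ref{eq:old}) at $x=L$ has mean $(\rho+w)(1-p_n)/\sigma^2$, where
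$w=\rho b/2$.

The second term of (\ref{eq:ps}) is
$\sigma^{-1}\int_0^LN(u)(1-\rho e^{-\sigma(L-u)})\,du$. Level $j$ contributes
$jp_{j-1}/(j+\sigma)=p_j$ to the mean of $\int_0^LN(u)e^{-\sigma(L-u)}du$.
Since $\rho p_j=(j+1)p_j-jp_{j-1}$, the second term has mean
\[
\frac1\sigma\Big(n-\rho\sum_{j=1}^np_j\Big)=\frac{(n+1)(1-p_n)}{\sigma}.
\]
Adding the two means gives the result. \hfill$\Box$

\section*{Appendix B: Comparisons}

\noindent\emph{Proof of Theorem \ref{th:path}.}
Run PS, stopping the virtual clock while the link is idle. In this proof $i$
and $j$ range over all flows of all batches. Flow $i$, of size $x_i$, is
present during a virtual time interval $I_i=[u_i,u_i+x_i]$. Writing $|\cdot|$
for length,
\[
T_i^\PS=\sum_j|I_i\cap I_j|.
\]
Number the flows so that $u_i+x_i$ is nondecreasing. Let $T_i^\circ$ be the
FCT when lower numbers have preemptive priority. This is the fair sojourn
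protocol \cite{FH}.

Under this rule, flows $1,\dots,i$ have the whole link whenever one of them is
present. By any time they have together received at least as much service as
under PS. The service they receive after the arrival of flow $i$ is thus at
most the corresponding amount under PS, which is
\[
\sum_{j\le i}|I_j\cap[u_i,\infty)|=\sum_{j\le i}|I_j\cap I_i|.
\]
While flow $i$ is present the link works on these flows only, so $T_i^\circ$
is at most this sum. On any fixed arrival sequence, SRPT minimizes the sum of
the FCTs \cite{Schrage}. Therefore
\begin{equation}
\sum_iT_i^\SRPT\le\sum_i\sum_{j\le i}|I_i\cap I_j|
=\frac12\sum_i(T_i^\PS+x_i).
\label{eq:half}
\end{equation}

Now group the flows by batch. Each FCT is at least the flow's size, so a batch
contributes at least $\BCT^\SRPT+S-L$ to the left of (\ref{eq:half}). Under
PS, when flow $i$ ends, the largest flow of its batch still needs service
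$L-x_i$. So $T_i^\PS\le\BCT^\PS-L+x_i$, and the batch contributes at most
$\frac B2(\BCT^\PS-L)+S$ to the right. This proves (\ref{eq:path}).

If $B\le n$ and $n\ge2$, then (\ref{eq:path}) and $\BCT^\PS\ge L$ give
$\sum_k\BCT_k^\SRPT\le\frac n2\sum_k\BCT_k^\PS$. The two disciplines have the
same busy periods. Apply the inequality to one busy period, take expectations
and divide by the mean number of batches it contains. This gives the
stationary bound.

For sharpness take $B=n$ and $X$ uniform on $[1-\delta,1]$. The limit in
Theorem \ref{th:heavy}, proved independently below, is then at least
$n(1-\delta)^2/2$. Let $\delta\to0$. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th:heavy}.}
\emph{PSJF and SRPT.} By (\ref{eq:psjf}) and the law of $L$,
\[
\E[\BCT^\PSJF]=\int\chi(x)\frac{d\rho(x)}{(1-\rho(x))^2}
+\E\Big[\frac{S}{1-\rho(L)}\Big],\qquad
\chi(x)=\frac{\E[S_x^2]\,\varphi'(F(x))}{2\beta x}.
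\]
Since $L<x^*$ almost surely, dominated convergence shows that the last
expectation is $o(1/(1-\rho))$. Since $S_x^2/x\le BS$, the function $\chi$ is
bounded. As $x\uparrow x^*$, dominated convergence shows that it tends to a
limit $\chi^*$, equal to $\E[S^2]/(2x^*)$ if $x^*<\infty$ and to $0$
otherwise.

The measure $(1-\rho)\,d\rho(x)/(1-\rho(x))^2$ has no atoms and has total mass
$\rho$. Its mass on $[0,K]$ tends to $0$ for each $K<x^*$. Hence
$(1-\rho)\E[\BCT^\PSJF]\to\chi^*$. The same holds for SRPT because, by
Corollary \ref{cor:iid}, the difference of the two means lies between $0$ and
$\E[L/(1-\rho(L))]$.

\emph{PS.} By (\ref{eq:split}),
\begin{equation}
(1-\rho)\E[\BCT^\PS]=\E[L]+\frac{w\Pr[|H_+-H_+'|\le L]}{1-\rho}+r_\rho,
\qquad0\le r_\rho\le\E[S1_{H<L}].
\label{eq:ht}
\end{equation}
This is at least $\E[L]$, which settles the case $x^*=\infty$.

Suppose $x^*<\infty$. We have $r_\rho\to0$ because $H\to\infty$ in
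probability. Let $\xi$ be the characteristic function of $X_e$ and let
$\mu=\E[X_e]=\E[X^2]/(2m)$. As $X_e$ has a bounded density, $\xi$ is square
integrable. By Fourier inversion, $H_+-H_+'$ has a density $f_\rho$ with
\[
\frac{f_\rho(v)}{1-\rho}=\frac1{2\pi}\int\cos(\omega v)\,
\frac{(1-\rho)\,|\xi(\omega)|^2}{|1-\rho\xi(\omega)|^2}\,d\omega.
\]
For any $\delta>0$ we have $\sup_{|\omega|\ge\delta}|\xi(\omega)|<1$, so the
range $|\omega|\ge\delta$ contributes $O(1-\rho)$. Near $0$,
$\xi(\omega)=1+\mathrm i\mu\omega+o(\omega)$. The ratio of
$|1-\rho\xi(\omega)|^2$ to $(1-\rho)^2+\rho^2\mu^2\omega^2$ thus tends to $1$
as $\omega\to0$, uniformly in $\rho\in[1/2,1)$. Moreover
\[
\int_{-\delta}^{\delta}\frac{(1-\rho)\,d\omega}{(1-\rho)^2+\rho^2\mu^2\omega^2}
\longrightarrow\frac\pi\mu\qquad\text{as }\rho\uparrow1.
\]
Letting $\rho\uparrow1$ and then $\delta\to0$ gives
$f_\rho(v)/(1-\rho)\to1/(2\mu)$ for each $v$. The convergence is bounded since
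$f_\rho(v)\le f_\rho(0)$. As $w\to bm/2$, expression (\ref{eq:ht}) tends to
\[
\E[L]\Big(1+\frac{b\,m^2}{\E[X^2]}\Big)=\frac{\E[L]\,\E[S^2]}{\beta\,\E[X^2]}.
\]
Dividing $\chi^*$ by this limit completes the proof. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th:wide}.}
We use two classical results on the geometric sum $H$
\cite[Chs.~IV and X]{AA}. If $\rho\E[e^{\gamma X_e}]=1$ and
$\E[X_ee^{\gamma X_e}]<\infty$, then $e^{\gamma x}\Pr[H>x]$ has a finite
positive limit (Cram\'er--Lundberg). If $X_e$ is subexponential, then
$\Pr[H>x]\sim\frac{\rho}{1-\rho}\Pr[X_e>x]$.

\emph{Preliminaries.} With $F$ and $\rho$ fixed, the functions in
(\ref{eq:split}) do not depend on the width distribution. For each of the
three disciplines, $0\le a_\pi\le(1-\rho)^{-2}$, $0\le c_\pi\le m/(1-\rho)$
and $t_\pi(x)/x$ is bounded. Also $t_\pi(x)=x/(1-\rho)+o(x)$ as $x\to\infty$,
because $m<\infty$ implies $\E[\min(X,x)^2]=o(x)$. By Jensen's inequality and
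(\ref{eq:wide}),
\[
\rho m(\beta-1)/2\le w\le\rho mC\beta/2 .
\]
For $K<x^*$ and $q=F(K)<1$,
\[
\Pr[L\le K]=\E[q^B]=(1-q)\sum_j\Pr[B\le j]\,q^j\le\frac{Cq}{\beta(1-q)}.
\]
It follows that, as $\beta\to\infty$,
\begin{equation}
w\Pr[L\le K]=O(1),\qquad \E[B1_{L\le K}]=\E[Bq^B]=O(1).
\label{eq:short}
\end{equation}

\emph{Part (i).} For every $y>0$,
\begin{equation}
\E[L]\le y+\beta\E[X1_{X>y}],
\label{eq:EL}
\end{equation}
so $\E[L]=o(\beta)$ and $\E[t_\pi(L)]=o(\beta)$. As $x\uparrow x^*$, we have
$a_\pi(x)\to(1-\rho)^{-2}$ and $c_\pi(x)\to m/(1-\rho)$. This is true for PSJF
and SRPT, and for PS if $x^*=\infty$. With (\ref{eq:split}) and
(\ref{eq:short}), the mean BCT is therefore
$w/(1-\rho)^2+\beta m/(1-\rho)+o(\beta)$. Divide by $\E[S]=\beta m$.

\emph{The difference of the means.} For $\pi=\PSJF$ or $\SRPT$, put
$t=t_\PS-t_\pi$, $a=a_\PS-a_\pi$ and $c=c_\PS-c_\pi$. Then
\begin{equation}
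\Delta:=\E[\BCT^\PS]-\E[\BCT^\pi]=\E[t(L)]+w\E[a(L)]+\E[(B-1)c(L)].
\label{eq:delta}
\end{equation}
Let $\varepsilon(x)=\E[X1_{X>x}]/m$, so that $m_1(x)=m(1-\varepsilon(x))$ and
$\rho(x)=\rho(1-\varepsilon(x))$. Expanding in $\varepsilon(x)$ as
$x\uparrow x^*$ gives
\begin{align}
a(x)&=\frac{(2+o(1))\,\varepsilon(x)}{(1-\rho)^3}
-\frac{\Pr[|H_+-H_+'|>x]}{(1-\rho)^2},\label{eq:a}\\
F(x)c(x)&=\frac{(1+o(1))\,m\rho\,\varepsilon(x)}{(1-\rho)^2}
-\frac{D(x)}{1-\rho},\label{eq:c}
\end{align}
where $D(x)=\E\big[1_{X\le x}\int_0^X\Pr[H>x-u]\,du\big]$. This function
satisfies
\begin{equation}
m_1(x)\Pr[H>x]\le D(x)\le m\big(\Pr[H_+>x]-\Pr[X_e>x]\big),
\label{eq:D}
\end{equation}
the upper bound being equal to $\int_0^x(1-F(u))\Pr[H>x-u]\,du$.

\emph{Part (ii).} We have $M:=\E[e^{\theta X}]=1+\theta m\E[e^{\theta X_e}]
<\infty$. So $\varepsilon(x)=o(e^{-\gamma x})$ as $x\uparrow x^*$, whether
$x^*$ is finite or not. By Cram\'er--Lundberg, $e^{\gamma x}\Pr[H>x]$ is
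bounded away from $0$ on $[0,\infty)$. So is
$e^{\gamma x}\Pr[|H_+-H_+'|>x]$, since this probability is at least
$\Pr[H_+'\le1]\Pr[H>x+1]$.

By (\ref{eq:a})--(\ref{eq:D}) there are $K<x^*$ and $\delta>0$ such that
$a(x)\le-\delta e^{-\gamma x}$ and $c(x)\le0$ for $K<x<x^*$. Then
(\ref{eq:short}) and (\ref{eq:delta}) give
\[
\Delta\le O(1+\E[L])-\delta\,w\,\E[e^{-\gamma L}].
\]
By Jensen's inequality, $e^{\theta\E[L]}\le\E[e^{\theta L}]\le\beta M$. Hence
$\E[L]=O(\log\beta)$ and
$\E[e^{-\gamma L}]\ge e^{-\gamma\E[L]}\ge(\beta M)^{-\gamma/\theta}$. As $w$
is of order $\beta$, part (ii) follows.

\emph{Part (iii).} Here $x^*=\infty$. The condition on $\E[X\mid X>x]$ gives
$\delta_0>0$ such that, for large $x$,
\[
\Pr[X_e>x]=\varepsilon(x)-x(1-F(x))/m\le(1-\delta_0)\,\varepsilon(x).
\]
By subexponentiality, $\Pr[H_+>x]=\Pr[H>x]/\rho\sim\Pr[X_e>x]/(1-\rho)$. Using
$\Pr[|H_+-H_+'|>x]\le2\Pr[H_+>x]$ and (\ref{eq:a})--(\ref{eq:D}), we obtain
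\[
a(x)\ge\frac{2\delta_0+o(1)}{(1-\rho)^3}\,\varepsilon(x),\qquad
F(x)c(x)\ge\frac{m\rho\,(\delta_0+o(1))}{(1-\rho)^2}\,\varepsilon(x).
\]
So $a\ge\delta_0\varepsilon$ and $c\ge0$ beyond some $K$. By (\ref{eq:short}),
$\E[L]\to\infty$. Since $t$ is locally bounded and $t(x)=o(x)$, we have
$\E[t(L)]=o(\E[L])$. Thus (\ref{eq:short}) and (\ref{eq:delta}) give
\[
\Delta\ge\delta_0\,w\,\E[\varepsilon(L)]-o(\E[L]).
\]

Choose $y$ with $\beta(1-F(y))=1/2$. Then $\Pr[L\le y]\ge1/2$ by the union
bound, so $\E[\varepsilon(L)]\ge\varepsilon(y)/2$. Also
$\beta m\varepsilon(y)\ge y/2$, so (\ref{eq:EL}) gives
$\E[L]\le3\beta m\varepsilon(y)$. Hence
$\beta m\E[\varepsilon(L)]\ge\E[L]/6$. As $w$ is of order $\beta$, part (iii)
follows. \hfill$\Box$

\end{document}
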